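# On Attack Detection and Identification for Sampled-Data Systems without a Frame Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted models decide whether a multi-rate system admits severe stealthy attacks, but they exist only when all clocks share a frame period. We treat arbitrary non-pathological sampling periods, for linear systems attacked through a hold device. Suppose that the attack can be stably recovered from the current state and the next samples, without using incommensurate samples that fall close to a hold update. We prove that every sensor incommensurate with the hold, however slow, is then as good as a continuous sensor. Detectability reduces to a test on one lifted model, and severe attacks on a detectable system are revealed with bounded delay. For square plants with a zero-order hold and a step response that is not identically singular, we obtain a sharp threshold. The samples bound the intersample output for all hold periods longer than the sampling period, apart from a closed countable set, and for no shorter hold period. A rational ratio above one also works for these plants, at all but finitely many clock offsets, once its continued fraction has length at least twice the dimension of plant and hold. Consequences for attack identification are derived.

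## 1 Introduction

An attack on a cyber-physical system is dangerous when it moves the physical state far while the measurements stay close to nominal. Such attacks are governed by the zero dynamics [2–4]. Digital implementation makes matters worse, because sampling creates unstable zeros that the plant does not have [5].

Sun, Cho and Hwang [1] asked how sensors with different rates should be combined to exclude these attacks. They characterized detectability, relative to a safety-critical output, by a geometric test on a lifted model. The test needs a common frame period. It examines one schedule at a time, so it does not say which rates are safe, and it leaves the time to detection open.

Several partial answers on rates are known. Kim et al. [6] construct exactly stealthy attacks, for rational rate ratios, when the actuators have more degrees of freedom per unit time than the sensors. Naghnaeian, Hirzallah and Voulgaris [7] exclude unbounded stealthy attacks by sampling an integer number of times per hold period. Their general guarantee uses the plant order plus one, and they suggest asynchronous sampling as a subject for study. Zamani, Bottegal and Anderson [8] show that tall two-rate systems with generic matrices have no finite nonzero zeros, which does not settle any given plant. Other defenses modify the system itself [9].

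This paper shows that the absence of a frame period is itself a defense. Attacks enter at the updates of a hold device, and sampling periods are non-pathological throughout.

1. Under a left-invertibility condition on the samples, each sensor that is incommensurate with the hold can be replaced by a continuous one without changing detectability (Theorem 1). Any number of sensor clocks is allowed, and no genericity of the plant is assumed.
2. For a zero-order hold and a periodic sensor pattern, the samples bound the continuous output for all hold periods above an explicit threshold, outside a closed countable set (Theorem 2). For every invertible square plant, with almost every choice of sensor offsets, the threshold is exactly one sample per sensor per hold period.
3. For simultaneous sampling and a step response of full column rank at some time, a rational ratio above one is as good as an irrational one if its continued fraction is long enough, except at finitely many offsets (Theorem 3). The required length depends only on the state dimension. No rational ratio serves all dimensions (Proposition 1).

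The closest mathematical precedent lies in time-frequency analysis. Belov, Kulikov and Lyubarskii [10, Theorem 1.2] prove that a scalar rational window generates a Gabor frame at every irrational density above the critical one. They assume simple poles with distinct imaginary parts and the nonvanishing of an associated exponential sum. This is the counterpart of the scalar two-clock case of Theorem 1, with that sum in the role of the step response. We borrow their scheme of finding one finite block of full rank and returning to it by an irrational rotation.

Our way of obtaining the block is different. We slide the sampling instants across the updates and show that the space of stealthy states continues analytically through each crossing. This argument handles matrix-valued plants, several clocks, surviving zero dynamics and rational ratios.

Section 2 formulates the problem and Section 3 contains the lemmas. Sections 4 and 5 treat detection and identification, Section 6 gives an example, and Section 7 concludes. The longer proofs are in the appendices.

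## 2 Problem Formulation

### 2.1 Systems with Several Clocks

The hold is updated at $t_k=\varphi+kh$, $k\in\mathbb Z$. The hold intervals are $H_k=(t_k,t_{k+1}]$. The deviation from nominal behavior obeys

$$
\Sigma:\quad x_k=Jx(t_k)+Ba_k,\qquad x(t)=e^{A(t-t_k)}x_k\ \ (t\in H_k),\qquad y=Cx,\quad z=Ex. \tag{1}
$$

Here $x\in\mathbb R^n$, the attack $a_k\in\mathbb R^m$ is arbitrary, $y\in\mathbb R^p$ is the measured output, and $z$ measures severity. A *trajectory* is a solution on a run of consecutive hold intervals. It starts *from rest* if $x=0$ up to some update.

A plant $(A_c,B_c,C_c,D_c)$ driven through a zero-order hold is the case

$$
A=\begin{bmatrix}A_c&B_c\\0&0\end{bmatrix},\quad J=I,\quad B=\begin{bmatrix}0\\I\end{bmatrix},\quad C=\begin{bmatrix}C_c&D_c\end{bmatrix}, \tag{2}
$$

where $a_k$ is the increment of the held input. A general $J$ accommodates digital observers and controllers. For real $\tau$ put $S(\tau)=Ce^{A\tau}B$, with rows $S_i(\tau)$. In case (2), $S$ is the step response.

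Sensor $i$ reports $y_i=C_ix$ at the instants $\theta_i+T_i\mathbb Z$. It is *locked* if $T_i/h$ is rational and *free-running* otherwise. A nonuniform periodic pattern is described by listing a sensor several times. Measurements that the attacker can overwrite at will are left out. The attacker knows the model and all clocks.

Let $O_i$, $O$ and $O_E$ be the observability matrices of $(C_i,A)$, $(C,A)$ and $(E,A)$. Then $\|O_ix_k\|$ and $\sup_{H_k}|y_i|$ agree up to constant factors, and likewise for $y$ and $z$.

We assume that each $T_i$ is *non-pathological* [11]: $e^{\lambda T_i}\ne e^{\mu T_i}$ for distinct eigenvalues $\lambda,\mu$ of $A$. This excludes only a discrete set of periods. It makes $A$ a polynomial in $e^{AT_i}$, so for every $\tau$,

$$
C_ie^{A(\tau+jT_i)}x=0\ \text{ for all } j\ge0\quad\Longrightarrow\quad O_ix=0. \tag{3}
$$

### 2.2 Attack Detectability and Identifiability

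Let $Y(k,l)$ be the largest modulus of a sample in $H_k\cup\dots\cup H_l$. Define $Y_\eta(k,l)$ in the same way, but omit the free-running samples at distance less than $\eta$ from an update. A trajectory is *silent* on a run if all its samples there vanish.

**Definition 1 (Detectability).** $\Sigma$ is *detectable* if there is $\kappa$ such that $\sup_t\|z(t)\|\le\kappa Y(-\infty,\infty)$ for all trajectories from rest. Otherwise it is *vulnerable*. It is *promptly detectable* if there are $\kappa$, $D$ and $\eta>0$ such that all trajectories from rest satisfy

$$\|z(t)\|\le\kappa\,Y_\eta(-\infty,k+D)\qquad(t\in H_k).$$

By linearity, the first notion is that of [1], with severity also measured between samples. The second adds a deadline for the alarm. It also forbids reliance on a free-running sample that nearly coincides with an update.

**Definition 2 (Invertibility).** $\Sigma$ is *sample-invertible* with delay $d\ge0$ if there are $\kappa_0$ and $\eta>0$ such that, for all trajectories and all $k$,

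$$
\|a_k\|\le\kappa_0\big(\|x(t_k)\|+Y_\eta(k,k+d)\big). \tag{4}
$$

This is left invertibility *given the state*. It places no restriction on the stability of the zero dynamics.

**Remark 1.** Condition (4) holds in each of the following cases.

- (a) The locked sensors alone give a left-invertible lifted model. The other sensors may be arbitrarily slow.
- (b) All outputs are sampled simultaneously with period $T<h$, and $S(\tau)$ has full column rank for $0<\tau<h$.
- (c) $p=m$, the system has a vector relative degree, $h$ is small enough, and every $T_i<h$.

For (a), subtract the attack-free continuation of $x(t_k)$ and apply a delayed left inverse. In (b) and (c), each sensor has a sample in $[t_k+\eta,t_{k+1}-\eta]$, where $2\eta=h-\max_iT_i$. These samples determine $a_k$ with a uniform bound, so $d=0$. In (c) this holds because the matrix with rows $S_i(\tau_i)$ equals $\operatorname{diag}(\tau_i^{r_i}/r_i!)(\Lambda+O(h))$, where $\Lambda$ is the invertible matrix with rows $C_iA^{r_i}B$.

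**Definition 3 (Identifiability).** Attack modes $\alpha,\beta$, with input matrices $B_\alpha,B_\beta$, are *discernible* if the augmented system

$$\Sigma_{\alpha\beta}:\quad \operatorname{diag}(A,A),\ \ \operatorname{diag}(J,J),\ \ \operatorname{diag}(B_\alpha,B_\beta),\ \ [\,C\ \ {-C}\,],\ \ \operatorname{diag}(E,E)$$

is detectable. A set of modes is *identifiable* if every pair is discernible.

Unlike [1], we start both copies from rest. Otherwise two identical attack-free trajectories with a large initial state would count as a failure of identification.

## 3 Preliminaries

A property holds for *generic* $\theta$ if it holds outside a countable union of nowhere dense sets. Generic points are dense by Baire's theorem.

Let $M(\theta)$ be an analytic matrix on a connected open set. By Cramer's rule, its pseudoinverse $M^\dagger$ agrees generically with a *meromorphic* matrix, meaning an analytic matrix divided by a nonzero analytic function. It is analytic wherever the rank of $M$ is locally constant.

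**Lemma 1.** Let $W(\theta)\subset\mathbb R^n$ be subspaces indexed by a real affine space. Suppose that each point has a connected neighborhood, with an analytic matrix $X$ on it, such that $W(\theta)=\operatorname{Im}X(\theta)$ generically. Let $g$ be an analytic matrix on the whole space. If $g(\theta)W(\theta)=0$ generically on some nonempty open set, then this holds generically everywhere.

*Proof.* The points near which $gW=0$ holds generically form a nonempty open set. At a point of its closure, $gX$ vanishes on an open part of the connected neighborhood, hence on all of it. The set is therefore also closed. ∎

For the next lemma put $t_0=0$. The *phase* of a schedule is $\theta=(\theta_i)\in\prod_i\mathbb R/T_i\mathbb Z$. Seen from $t_1$, the same schedule has phase $\sigma\theta=\theta-(h,\dots,h)$.

Let $\Omega$ be the closure of the orbit of the actual phase. It is a coset of a closed subgroup of the torus, and every forward or backward orbit is dense in it. Each of its finitely many components is covered by an affine space. On that space, $\theta_i$ is constant for a locked sensor and takes every real value for a free-running sensor.

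A sample is *critical at* $\omega\in\Omega$ if it is free-running and falls on an update at phase $\omega$. In a bounded window, every other sample stays in its hold interval for $\theta$ near $\omega$. Its value on a fixed trajectory is then analytic in $\theta$. We use a weak form of (4):

> **(G)** For each $\omega\in\Omega$ there is $d$ with the following property for generic $\theta$ near $\omega$. If $x(0)=0$, and the samples in $H_0,\dots,H_d$ that are not critical at $\omega$ vanish, then $a_0=0$.

Let $U_N(\theta)$ be the space of values $x_0$ of silent trajectories on $H_{-N},\dots,H_N$. These spaces decrease with $N$. Their intersection $W(\theta)$ plays the role of the output-nulling subspace.

**Lemma 2.** Assume (G). There are $N$, $\kappa$, $\eta>0$ and a nonempty open set $\mathcal U\subset\Omega$ with the following properties.

1. On $\mathcal U$, $\dim U_N(\theta)$ is constant, no sample in $[t_{-N},t_{N+1}]$ is critical, and all trajectories satisfy $\operatorname{dist}(x_0,U_N(\theta))\le\kappa Y_\eta(-N,N)$.
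2. $W(\theta)=U_N(\theta)$ for generic $\theta\in\mathcal U$.
3. $O_iW(\theta)=0$ for generic $\theta\in\Omega$ and every free-running sensor $i$.

*Proof.* See Appendix A. ∎

The last lemma supplies the time to detection for lifted models, which is raised in [1, Remark 5].

**Lemma 3.** Consider a time-invariant discrete-time system with $n$ states and outputs $\bar y,\bar z$. If $\sup\|\bar z_k\|\le\kappa\sup\|\bar y_k\|$ from rest, then there is $\kappa'$ such that $\|\bar z_k\|\le\kappa'\max_{j\le k+n}\|\bar y_j\|$ from rest.

*Proof.* Let $\epsilon$ be this maximum. Let $\mathcal C$ be the reachable subspace, and let $\mathcal V$ be the space of states from which the output can be kept at zero for $n$ steps, and hence forever.

Project $(\bar y_{k+1},\dots,\bar y_{k+n})$ onto the orthogonal complement of the outputs that inputs alone can produce. The result is a linear function of the state at time $k+1$, and its kernel in $\mathcal C$ is $\mathcal V\cap\mathcal C$. That state is therefore $v+e$, with $v\in\mathcal V$, $e\in\mathcal C$ and $\|e\|\le c\epsilon$.

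From time $k+1$ on, replace the input by an output-nulling input for $v$ plus an input of size $O(\epsilon)$ that steers $e$ to zero in $n$ steps. The output is now $O(\epsilon)$ at all times, and $\bar z_k$ is unchanged. ∎

## 4 Attack Detection

### 4.1 Characterization of Vulnerability

Let $\Sigma^c$ be the system in which the locked samples are kept and each free-running sensor reports $O_ix_k$ on every $H_k$. This amounts to reading those sensors continuously. The severity output is $O_Ex_k$.

The hold and the locked sensors share a frame of $F$ hold intervals, with $F=1$ if no sensor is locked. Thus $\Sigma^c$ has a lifted model with $n$ states, of the form to which the test of [1, Theorem 1] applies.

**Theorem 1.** Let $\Sigma$ be sample-invertible with delay $d$.

1. There are $N$, $\kappa$ and $\eta>0$ such that, for every free-running sensor $i$, every trajectory and every $k$,
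$$
\sup_{t\in H_k}|y_i(t)|\le\kappa\,Y_\eta(k-N,k+d). \tag{5}
$$
2. For every severity matrix $E$, the following are equivalent: $\Sigma$ is detectable; $\Sigma$ is promptly detectable; $\Sigma^c$ is detectable. The delay can be taken as $D=(n+1)F+d$.

*Proof.* See Appendix B. ∎

Once (4) holds, the periods and offsets of the free-running sensors affect only the constants. Some hypothesis of this kind is needed. For example, a sensor that reads the held input with period $T>h$ misses whole hold intervals, while its continuous version misses nothing. When the severity output sees the attack, (4) is exactly the missing condition.

**Corollary 1.** Let $EB$ have full column rank. Then $\Sigma$ is promptly detectable if and only if $\Sigma$ is sample-invertible and $\Sigma^c$ is detectable.

*Proof.* By Theorem 1, it suffices to derive (4) from prompt detectability. A trajectory at rest until $t_k$ has $z(t_k^+)=EBa_k$, so $\|a_k\|\le cY_\eta(k,k+D)$. After $t_k$, any trajectory differs from such a one by the attack-free continuation of $x(t_k)$. The samples of that continuation in the window are $O(\|x(t_k)\|)$. ∎

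**Remark 2.** Bounded process and measurement noise adds a constant multiple of the noise bound to the right side of (5). To see this, subtract the response to the noise, started from zero at the beginning of the window. Bounded transmission delays only postpone the alarm.

### 4.2 Assuring Attack Detectability

We now drop (4), which can fail when the step response loses rank inside a hold interval. Let $J=I$ and let all sensors have the same period $T$. This covers every periodic multi-rate pattern, with $T$ as its frame. The design variable is $h$.

Call $m$ samples, taken by sensors $i_1,\dots,i_m$ at times $s_1,\dots,s_m$, a *basis* if

$$
\Delta(t)=\det\big[S_{i_\nu}(s_\nu-t)\big]_{\nu=1}^m
$$

is not identically zero. Let $h_0$ be the infimum of the lengths $L$ such that every closed interval of length $L$ contains a basis. It depends on neither $h$ nor $\varphi$.

**Theorem 2.** Let $J=I$ and $T_i=T$ for all $i$. There is a countable, relatively closed set $\mathcal E\subset(h_0,\infty)$ with the following property. For every $h>h_0$ outside $\mathcal E$, there are $N$ and $\kappa$ such that

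$$
\|Ox_k\|\le\kappa\,Y(k-N,k+N) \tag{6}
$$

for all offsets $\varphi$, all trajectories and all $k$. The bound persists under sufficiently small displacements of the individual sampling and update instants.

*Proof.* See Appendix C. ∎

Under (6), $\Sigma$ is detectable exactly when it is detectable with continuous sensors. If $(C,A)$ is observable, (6) bounds the entire state. For the plant (2), this means that $(C_c,A_c)$ is observable and that $\left[\begin{smallmatrix}A_c&B_c\\C_c&D_c\end{smallmatrix}\right]$ has full column rank. Zeros away from the origin are then harmless.

**Corollary 2.** In the setting of Theorem 2, let the columns of $S(\cdot)$ be linearly independent over $\mathbb R$.

1. If the outputs are sampled simultaneously and $\rho=\max_\tau\operatorname{rank}S(\tau)$, then $h_0\le(m-\rho+1)T$.
2. If $C(sI-A)^{-1}B$ has normal rank $m$, then $h_0\le T$ for Lebesgue-almost every $(\theta_1,\dots,\theta_p)$.
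3. If $h<mT/p$, there is a silent trajectory of finite duration with $y\not\equiv0$, so (6) fails.

*Proof.* See Appendix D. Part 3 is the dimension count underlying [6]. ∎

The counting bound $h=mT/p$ is therefore the exact threshold in three cases:

- square plants with $\det S\not\equiv0$, sampled simultaneously;
- all invertible square plants, with almost every choice of offsets;
- single-output plants.

In these cases the required oversampling does not grow with the order of the plant.

### 4.3 Attack Detection with Commensurate Clocks

Clocks derived from one oscillator have rational ratios. The next result says how much of the effect of irrationality they retain. Write

$$h/T=P/Q=[b_0;b_1,\dots,b_\ell]$$

in lowest terms, with $b_\ell\ge2$.

**Theorem 3.** Let $J$ be arbitrary. Let the outputs be sampled simultaneously with period $T<h$, and let $S(\tau)$ have full column rank for some $\tau$. If $\ell\ge2n$, then for all but finitely many offsets $\varphi$ modulo $T$ there is $\kappa$ such that

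$$\|Ox_k\|\le\kappa\,Y(k-2Q+1,k)$$

for all trajectories and all $k$. If $(C,A)$ is observable, the lifted model at these offsets has no finite nonzero invariant zeros.

*Proof.* See Appendix E. ∎

Such ratios exist arbitrarily close to one, and they can be chosen knowing only $n$. The dependence on $n$ cannot be removed.

**Proposition 1.** For every rational $h/T>1$ there is a stable, strictly proper square plant (2), with real poles and with $S(\tau)$ invertible on $(0,h)$, that is vulnerable under simultaneous sampling at every offset, with $z=y$.

*Proof.* See Appendix F. ∎

By Theorem 1 and Remark 1(b), the same plant is detectable for every $T<h$ with $T/h$ irrational. For instance, sampling ten times per hold period can fail on a plant for which a free-running sensor less than one percent faster than the hold succeeds.

## 5 Attack Identification

Theorem 1 applies to $\Sigma_{\alpha\beta}$. If that system is sample-invertible, the two modes are discernible exactly when the lifted model $\Sigma_{\alpha\beta}^c$ is detectable.

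Theorem 2 yields an identification rule that needs no knowledge of the state. Following the residual test of [1], let $r_k^\beta$ be the maximum-norm distance from the samples observed in $H_{k-N},\dots,H_{k+N}$ to the space of sample vectors that mode $\beta$ can produce there.

**Corollary 3.** Let $J=I$ and $T_i=T$, and let the set of modes be finite. Let $h_*$ be the largest threshold $h_0$ among the systems $(A,[B_\alpha\ {-B_\beta}],C)$ with $\alpha\ne\beta$. For each $h>h_*$ outside a countable, relatively closed set, there are $N$ and $\kappa$ such that every trajectory of mode $\alpha$ satisfies

$$r_k^\alpha=0,\qquad r_k^\beta\ge\|a_k\|/\kappa\quad(\beta\ne\alpha).$$

*Proof.* The difference $x$ of a mode-$\alpha$ trajectory and a mode-$\beta$ trajectory solves (1) with input matrix $\tilde B=[B_\alpha\ {-B_\beta}]$ and input $\tilde a_k=(a_k^\alpha,a_k^\beta)$. Since a basis exists, $O\tilde B$ is injective. Moreover, $O\tilde B\tilde a_k=Ox_k-Oe^{Ah}x_{k-1}$. Applying (6) at $k-1$ and $k$ bounds $\tilde a_k$ by the sample differences. Take the union of the exceptional sets over all pairs, and minimize over the mode-$\beta$ trajectory. ∎

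For example, suppose that one sensor watches any number of actuators whose step responses are pairwise linearly independent, and that one actuator is attacked. By Corollary 2, the threshold for naming that actuator is exactly two samples per hold period.

## 6 An Illustrative Example

Consider one axis of an unmanned aircraft, $\ddot\zeta=u$, with the acceleration command held for $h=1$. Then $x=(\zeta,\dot\zeta,u)$, $n=3$ and $S(\tau)=\tau^2/2$. Position is measured at integer times. The attack

$$u=(-1)^{k+1}(2k+1)\epsilon\quad\text{on }H_k,\quad k\ge0,$$

gives $\dot\zeta(k)=(-1)^kk\epsilon$ and $\zeta(k)\in\{0,-\epsilon/2\}$. The velocity diverges while the samples stay small. A radar that reports position at every fifth update adds no information.

Each of the following changes removes every severe stealthy attack on this axis.

- Give the radar any irrational period, however long. Remark 1(a) and Theorem 1 then bound the whole state by the recent samples.
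- Remove the radar and give the on-board sensor any irrational period $T<1$. Remark 1(b) applies.
- Use the ratio $h/T=151/138=[1;10,1,1,1,1,2]$. Here $\ell=6=2n$, so Theorem 3 applies at all but finitely many offsets.

## 7 Conclusion

Under sample-invertibility, a free-running sensor is equivalent to a continuous one. Detectability without a frame period is then decided by a single lifted model. For the square and single-output plants of Section 4.2, the counting bound on the sampling rate is sharp, up to a closed countable set of hold periods. Long continued fractions give the same protection to commensurate clocks, at all but finitely many offsets.

The results do not estimate $\kappa$, nor the window length in Theorems 1 and 2. These should be expected to be large near a vulnerable ratio. We do not know whether the length $2n$ in Theorem 3 is of the optimal order, and we have not treated actuators on different clocks.

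## Appendix A

*Proof of Lemma 2.*

**Step 1: a window of minimal dimension.** A trajectory on $H_{-N},\dots,H_N$ is parametrized by $\xi=(x_{-N},a_{-N+1},\dots,a_N)$. Write its samples as $M_N(\theta)\xi$ and put $x_0=\Pi_N\xi$. Then

$$U_N=\Pi_N\ker M_N,\qquad \dim U_N=\operatorname{rank}\begin{bmatrix}M_N\\ \Pi_N\end{bmatrix}-\operatorname{rank}M_N .$$

The phases with no critical sample in $[t_{-N},t_{N+1}]$ form an open dense set, on which $M_N$ is locally analytic. Both ranks are locally constant on an open dense subset $\Omega_N$ of it. Call $\theta$ *regular* if $\sigma^k\theta\in\Omega_N$ for all $k$ and $N$. Generic phases are regular.

Let $r$ be the minimum of $\dim U_N(\theta)$ over all $N$ and all regular $\theta$, and fix a minimizing pair $(N,\theta^*)$. Each decreasing sequence of subspaces stabilizes, so

$$\dim W(\theta)\ge r\quad\text{for all regular }\theta. \tag{A.1}$$

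Take a small neighborhood $\mathcal U$ of $\theta^*$. On it, $U_N(\theta)$ is the image of the analytic matrix $X=\Pi_N(I-M_N^\dagger M_N)$, which has rank $r$. The matrix $M_N^\dagger$ is bounded there, and the free-running samples in the window stay at some distance $\eta>0$ from the updates. The identity $x_0-X\xi=\Pi_NM_N^\dagger(M_N\xi)$ gives part 1. Part 2 follows from (A.1).

**Step 2: $W$ continues through every phase.** Fix any $\omega\in\Omega$, possibly with critical samples. Choose $l\ge1$ with $\sigma^{-l}\omega\in\mathcal U$.

For $-l<k\le0$, apply (G) at $\sigma^k\omega$. The samples named in (G) have the form

$$R(\theta)x(t_k)+M(\theta)(a_k,\dots,a_{k+d}),$$

with $R$ and $M$ analytic on a full neighborhood of $\omega$. Generically, each vector in $\ker M$ has zero first block. On a silent trajectory, $a_k$ is therefore the first block of $-M^\dagger Rx(t_k)$.

Composing these $l$ steps gives a meromorphic matrix $\Phi$ near $\omega$ with the following property. For generic $\theta$, every trajectory that is silent on a sufficiently long window satisfies $x_0=\Phi(\theta)x_{-l}$. Such a trajectory also has $x_{-l}\in U_N(\sigma^{-l}\theta)$. Hence

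$$W(\theta)\subset\operatorname{Im}\big(\Phi(\theta)X(\sigma^{-l}\theta)\big).$$

The right side has dimension at most $r$, so (A.1) forces equality. After clearing denominators, $W$ satisfies the hypothesis of Lemma 1 on the affine cover of each component of $\Omega$.

**Step 3: sliding a sample.** Fix a free-running sensor $i$ and $j\in\mathbb Z$. On the affine cover put

$$g(\theta)=C_ie^{A(\theta_i+jT_i)}.$$

On the nonempty open set where $0<\theta_i+jT_i<h$, the number $g(\theta)x_0$ is an actual sample, so $gW=0$ there. By Lemma 1, $gW=0$ generically on the whole cover. For generic $\theta$ this holds for all $j$ at once, and (3) gives $O_iW(\theta)=0$. ∎

## Appendix B

*Proof of Theorem 1.*

For a fixed trajectory, $Y_\eta(k,l)$ is upper semicontinuous on $\Omega$. Indeed, locked samples are locally constant, a limit of retained free-running samples is retained, and $y$ is continuous away from the updates. An upper bound in terms of $Y_\eta$ that holds on a dense set of phases, with fixed constants, therefore holds on all of $\Omega$.

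In particular, (4) holds at every phase in $\Omega$. For $\theta$ near $\omega$, the samples that are critical at $\omega$ are not counted in $Y_\eta$. Hence (G) holds.

Take $N$ and $\mathcal U$ from Lemma 2, and let $\eta$ be the smaller of the constants in that lemma and in (4). The open sets $\sigma^l\mathcal U$ with $l>N$ cover $\Omega$. By compactness, those with $N<l\le l_0$ suffice.

Let $\theta$ be generic, and choose such an $l$ with $\sigma^{-l}\theta\in\mathcal U$. For a trajectory $x$, put $\epsilon=Y_\eta(-l_0-N,d)$. Parts 1 and 2 of Lemma 2 give

$$w\in W(\sigma^{-l}\theta)\quad\text{with}\quad\|x_{-l}-w\|\le\kappa\epsilon .$$

There are trajectories $x^*$ with $x^*_{-l}=w$ that are silent on arbitrarily long windows. Choose the window to contain $H_d$ and to be so long that $x_0^*\in W(\theta)$. By part 3, $O_ix_0^*=0$.

The difference $e=x-x^*$ has the same samples as $x$ on $H_{-l},\dots,H_d$. By (1) and (4),

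$$\|e_k\|\le c\,(\|e_{k-1}\|+\epsilon),\qquad -l<k\le0 .$$

Since $l\le l_0$, this gives $\|O_ix_0\|=\|O_ie_0\|\le c'\epsilon$, with $c'$ independent of $\theta$. By semicontinuity, the bound extends to every phase, including all shifts of the actual one. This proves (5).

Now consider part 2. The samples of $\Sigma$ are bounded by a constant times the outputs of $\Sigma^c$. So detectability of $\Sigma$ implies that of $\Sigma^c$. If $\Sigma^c$ is detectable, Lemma 3 bounds $z$ on $H_k$ by the outputs of $\Sigma^c$ up to $H_{k+(n+1)F}$. By (5), these are at most a constant times $Y_\eta(-\infty,k+(n+1)F+d)$. Thus $\Sigma$ is promptly detectable, and in particular detectable. ∎

## Appendix C

*Proof of Theorem 2.*

Since $J=I$ and $\ker O$ is $A$-invariant, we may factor out $\ker O$ and assume that $(C,A)$ is observable. Let $h>h_0$. Then the interior of each hold interval contains a basis. In particular, $B$ is injective.

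Let $Z$ be the set of real zeros of the functions $\Delta$, over all bases. It is countable and independent of $h$ and $\varphi$. If the samples interior to $H_k$ vanish, then

$$
x(t_k)=0\ne a_k\ \Rightarrow\ t_k\in Z,\qquad\quad x_{k+1}=0\ne a_{k+1}\ \Rightarrow\ t_{k+1}\in Z. \tag{C.1}
$$

This is because, on $H_k$, we have $y(s)=S(s-t_k)a_k$ in the first case and $y(s)=-S(s-t_{k+1})a_{k+1}$ in the second.

Call a finite run of hold intervals *rigid* if the only trajectory on it with vanishing interior samples is zero. Equivalently, the matrix taking the initial state and the inputs to these samples has full column rank. Interior samples remain interior under small changes of the instants, and the matrix changes continuously. Rigidity is therefore an open condition.

Let $\mathcal H$ be the set of $h>h_0$ such that, for every $\varphi$, the interval $H_0$ lies in a rigid run. Since $\mathbb R/T\mathbb Z$ is compact, finitely many runs serve all $\varphi$, with a uniform lower bound on the smallest singular value. This gives (6) for $h\in\mathcal H$. It also shows that (6) survives small displacements, and that $\mathcal H$ is open. Put $\mathcal E=(h_0,\infty)\setminus\mathcal H$.

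It remains to show that $h\in\mathcal H$ whenever

$$h/T\notin\mathbb Q\qquad\text{and}\qquad kh\notin Z-Z\ \text{ for all }k\ge1, \tag{C.2}$$

since this excludes only countably many $h$.

Assume (C.2). Then $\Omega$ is the circle of offsets $\varphi$. Condition (G) holds with $d=0$, by using a basis interior to $H_0$. Lemma 2 and observability give an open arc of offsets on which $U_N=\{0\}$ and all samples of the window are interior.

Choose an offset in this arc for which no update lies in $Z$. A silent trajectory on the window has $x_0=0$, and (C.1) propagates this forward and backward. The window is thus rigid at this offset, and hence on an open arc of offsets.

Now let $\varphi$ be arbitrary. Since $h/T$ is irrational, there is a rigid window entirely before $H_0$ and another entirely after it. Consider the run from the first window through the second, and a trajectory on it whose interior samples vanish. This trajectory is zero on both windows.

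If it is not zero throughout, let $k_1$ and $k_2$ be the first and last indices with $a_k\ne0$. Then $x(t_{k_1})=0$ and $x_{k_2}=0$. Since $B$ is injective, $k_1<k_2$. By (C.1), both $t_{k_1}$ and $t_{k_2}$ lie in $Z$, which contradicts (C.2). The run is therefore rigid. ∎

## Appendix D

*Proof of Corollary 2.*

**Part 1.** Let $\rho_j$ be the rank, over the meromorphic functions of $\tau$, of the stack of $S(\tau),\dots,S(\tau+(j-1)T)$. Suppose that $\rho_{j+1}=\rho_j<m$. Shifting $\tau$ repeatedly shows that every later block lies in the row space of the first $j$ blocks.

For $\tau$ outside a countable set, there is then $v\ne0$ with $S(\tau+lT)v=0$ for all $l\ge0$. By (3), $S(\cdot)v\equiv0$, which contradicts the independence of the columns.

So the ranks increase strictly from $\rho_1=\rho$ until they reach $m$. Any $m-\rho+1$ consecutive sampling instants therefore contain a basis.

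**Part 2.** Choose rows $i_1,\dots,i_m$ of $C(sI-A)^{-1}B$ with nonzero determinant, and put

$$\Psi(\tau_1,\dots,\tau_m)=\det[S_{i_\nu}(\tau_\nu)].$$

Its Laplace transform in all $m$ variables is $\det[C_{i_\nu}(s_\nu I-A)^{-1}B]$, which is nonzero on the diagonal $s_1=\dots=s_m$. So $\Psi$ is a nonzero analytic function.

For almost every choice of offsets, $\Psi(\theta_{i_1}+j_1T,\dots,\theta_{i_m}+j_mT)\ne0$ for all $j\in\mathbb Z^m$. Any choice of one sample from each of these sensors is then a basis, because $\Delta(0)\ne0$.

**Part 3.** Start from rest and choose $a_0,\dots,a_K$, which gives $m(K+1)$ unknowns. Require $x_K=0$ and silence on $H_0,\dots,H_{K-1}$. These are at most $n+p(Kh/T+1)$ homogeneous equations, so a nonzero solution exists for large $K$. On the first interval with $a_k\ne0$, the output $S(t-t_k)a_k$ is not identically zero. ∎

## Appendix E

*Proof of Theorem 3.*

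Scale and shift time so that the samples are taken at the integers and $h=P/Q$. Let $P_j/Q_j$ be the convergents of $h$, and put $\delta_j=|Q_jh-P_j|$. We use two classical facts [12, 13], valid for $1\le j<\ell$.

- The points $kh\bmod1$ with $0\le k<Q_j$ are at mutual distance at least $\delta_{j-1}$.
- The points $kh\bmod1$ with $0\le k<Q_j+Q_{j-1}$ leave no gap longer than $\delta_{j-1}$.

For $N\ge1$, let $V_N(\varphi)$ be the space of terminal states $x(\varphi)$ of silent trajectories on $(\varphi-Nh,\varphi]$. It is $1$-periodic in $\varphi$ and decreases with $N$.

The points $kh\bmod1$ with $0\le k\le N$ cut the circle into arcs. On each arc, $V_N=\Pi\ker M(\varphi)$ with $\Pi$ constant and $M$ entire. Hence $\dim V_N$ is constant on the arc outside a finite set.

In this proof, generic offsets avoid a countable set that is invariant under shifts by $1$ and $h$. This set contains all endpoints of arcs and all exceptional points, for every $N$. It also contains the offsets at which $S(s-\varphi)$ loses rank for some integer $s$.

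Since $h>1$, each hold interval has a sample in its interior. At a generic offset, the vanishing of that sample determines $a_k$ linearly from $x(t_k)$. Therefore

$$\dim V_{N+l}(\varphi)\le\dim V_N(\varphi-lh). \tag{E.1}$$

**Step 1: the dimension stabilizes within one frame.** Let $\mu_j$ be the least generic value of $\dim V_{Q_j-1}$. Each hold interval contains a sample and $C\ne0$, so

$$n-1\ge\mu_2\ge\mu_4\ge\dots\ge\mu_{2n}\ge0 .$$

Suppose first that $\mu_{2n}=0$. This value is attained on an arc with endpoints in $Q^{-1}\mathbb Z$. Every generic orbit meets that arc within $Q$ steps, so (E.1) gives $V_{2Q}=\{0\}$ generically. In this case go to Step 3.

Otherwise, $\mu_j=\mu_{j+2}$ for some even $j$ with $2\le j\le2n-2$. The value $\mu_j$ is attained on an arc of length at least $\delta_{j-1}$. For generic $\varphi$, some point $\varphi-lh$ with $0\le l<Q_j+Q_{j-1}$ lies inside this arc. Put $N=Q_{j+2}-2$. Then

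$$Q_j-1+l\le2Q_j+Q_{j-1}-2\le N,$$

and (E.1) gives

$$\mu_{j+2}\le\dim V_{N+1}(\varphi)\le\dim V_N(\varphi)\le\mu_j .$$

So $V_N=V_{N+1}$ at all generic offsets, and the dimension is the constant $\mu_j$. The space $V_{L+1}(\varphi+h)$ is obtained from $V_L(\varphi)$ by a rule that does not depend on $L$. By induction, $V_L=V_N$ generically for all $L\ge N$.

**Step 2: continuation.** Fix any real $\omega$. The indices $k$ with $\omega-kh\in\mathbb Z$ form at most one residue class modulo $Q$. Since $N+1\le Q-1$, there is $l\ge0$ such that none of

$$\omega-lh,\ \dots,\ \omega-(l+N)h$$

is an integer. For $\varphi$ near $\omega$, the space $V_N(\varphi-lh)$ is therefore generically the image of a meromorphic matrix.

In each of the following $l$ hold intervals, select a sample that is interior at offset $\omega$. On silent trajectories, these samples give $x(\varphi)=\Phi(\varphi)x(\varphi-lh)$, with $\Phi$ meromorphic near $\omega$. Generically,

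$$V_N(\varphi)=V_{N+l}(\varphi)\subset\Phi(\varphi)V_N(\varphi-lh),$$

and equality holds because the dimension is constant.

Lemma 1 now applies to $V_N$ on $\mathbb R$. For each integer $s$, the matrix $Ce^{A(s-\varphi)}$ annihilates $V_N(\varphi)$ when $s<\varphi<s+h$. It therefore does so for generic $\varphi\in\mathbb R$. By (3), $OV_N(\varphi)=0$ generically.

**Step 3: finitely many exceptions.** In both cases $OV_{2Q}=0$ on a dense set. Write $V_{2Q}=\Pi\ker M$ on each of the finitely many arcs. Appending the rows $O\Pi$ to $M$ does not increase its maximal rank. So $OV_{2Q}=0$ wherever $M$ has maximal rank, which omits only finitely many points.

Remove these points, the endpoints of the arcs, and their $Q$ shifts. At every remaining offset, silence on $H_{k-2Q+1},\dots,H_k$ implies $Ox_k=0$. Only $Q$ different windows occur, so the stated inequality follows.

Finally, a kernel vector of the lifted system matrix at a nonzero complex number generates a silent trajectory on the whole line. If $(C,A)$ is observable, that trajectory has $x\equiv0$. Its input also vanishes, since $B$ is injective. ∎

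## Appendix F

*Proof of Proposition 1.*

Take $h=1$, $\varphi=0$ and $T=Q/P$. Identify the input space $\mathbb R^{2P}$ with the linear functionals $v$ on polynomials in $w$ of degree less than $2P$. Put

$$\pi_\tau(w)=\prod_{j=0}^{P-1}\Big(w-\tau+\frac jP\Big),\qquad R(\tau)v=\big(v(w^i\pi_\tau)\big)_{i=0}^{P-1}.$$

The polynomials $\pi_\tau$ and $\pi_{\tau+1}$ have no common root. Their Sylvester matrix $\left[\begin{smallmatrix}R(\tau)\\R(\tau+1)\end{smallmatrix}\right]$ is therefore invertible. With $\gamma(\tau)=\tau(\tau-1)e^{-\tau}$, define

$$\Gamma(\tau)=\gamma(\tau)\begin{bmatrix}R(\tau)\\ \tau R(\tau)\end{bmatrix},\qquad S(\tau)=2\Gamma(\tau)-\Gamma(\tau+1).$$

The matrix $S$ is $e^{-\tau}$ times a polynomial matrix, and $S(0)=0$. It is thus the step response of a strictly proper plant with all poles at $-1$. Moreover,

$$S(\tau)=\left(\begin{bmatrix}2\gamma(\tau)&-\gamma(\tau+1)\\2\tau\gamma(\tau)&-(\tau+1)\gamma(\tau+1)\end{bmatrix}\otimes I_P\right)\begin{bmatrix}R(\tau)\\R(\tau+1)\end{bmatrix}.$$

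The $2\times2$ factor has determinant $-2\gamma(\tau)\gamma(\tau+1)$, so $S$ is invertible on $(0,1)$.

Whatever the sampling offset, all samples lie in $\theta+P^{-1}\mathbb Z$ for some $\theta\in(0,1/P]$. Let $v$ be evaluation at $\theta$, and hold the input at $2^kv$ on $H_k$ for all $k\in\mathbb Z$. For $0<\tau\le1$, a telescoping sum gives

$$y(k+\tau)=\sum_{j\ge0}2^{k-j-1}S(\tau+j)v=2^k\,\Gamma(\tau)v .$$

Each sample has $\tau=\theta+j/P$ with $0\le j<P$. For these values $\pi_\tau(\theta)=0$, so all samples vanish. However, $\Gamma(\cdot)v\not\equiv0$, so $y$ is unbounded.

Now apply the same input from rest at time $0$. The output changes by a decaying free response. The samples are then bounded while $y$ remains unbounded, so the plant is vulnerable. ∎
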